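# MARTINGALE COTYPE AND THE BEST GEOMETRIC RATE OF MINIMIZATION METHODS IN SPACES OF CONTROLS

Claude

*Autonomous unpublished manuscript*

We consider smooth, strongly convex functionals on the space $L_2([0,1];X)$ of controls with values in a Banach space $X$. For every $X$ admitting such functionals we find, up to absolute constants, the number of steps needed to reach a small relative error, provided that the condition number exceeds a fixed polynomial in the distance from $X$ to a Hilbert space. This number is determined by the martingale cotype 2 constants of $X$. A gradient method attains it, and higher derivatives, randomization and parallel evaluations do not lower its order. The result is applied to a norm generated by a singularly perturbed system.

**1.** Dmitriev, Dontchev and Veliov [1] proved that a regularized conditional gradient method converges geometrically in reflexive Banach spaces. Their ratio is $1-c/\kappa$, where $\kappa$ is the Lipschitz constant of the derivative divided by the constant of strong convexity, and it may deteriorate under singular perturbations. This raises the question of the best possible ratio in a given space of controls. In Hilbert spaces it is $1-c/\sqrt\kappa$ (Nemirovsky and Yudin [2], Nesterov [3]). For other norms, accelerated methods use uniformly convex prox-functions, see [4]. The existence of such functions is governed by Pisier's martingale inequalities [5], which also determine the rates of online learning [6]. The published lower bounds known to us concern other classes of functionals. There is no strong convexity in [7, 8], the uniformly convex summand is given to the method in [9], and smoothness and strong convexity are measured in different norms in [10].

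Here we answer the question for all spaces $L_2([0,1];X)$, when $\kappa$ lies above an explicit threshold. The upper estimate combines known ideas, namely the martingale potentials of [11] and the coupling of steps in [3, 12]. The main work is the lower estimate. Its difficulty is that a strongly convex summand fixed in advance may be too large at the solution, while a summand adapted to the solution discloses it. We use the squared distance to a movable point, which is held back from the directions that the method has not yet found. The idea of a smoothed maximum comes from [7], and that of insensitivity to small hidden coordinates from [13]. As an application we show that, in the norm which contains the maximum of a fast trajectory, every method loses the factor $\varepsilon^{-1/2}$ against the Hilbert rate, once $\kappa$ is at least of order $\varepsilon^{-1}\ln^2(3/\varepsilon)$.

**2.** Let $X\ne\{0\}$ be a real Banach space, let $B=L_2([0,1];X)$, and let $U$ be a closed convex neighbourhood of zero in $B$, possibly $B$ itself. The letters $c,c_0,K,K_i$ denote positive absolute constants. Consider the problem
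$$J(u)\to\min,\quad u\in U,$$
with solution $\hat u$ and value $\hat J$. Here $J$ belongs to the class $\mathcal F_\kappa$ of Fréchet differentiable functionals on $B$ satisfying
$$\tfrac12\|h\|^2\le J(u+h)-J(u)-\langle J'(u),h\rangle\le\tfrac\kappa2\|h\|^2. \tag{1}$$
Put $J[u,h]=J(u+h)+J(u-h)-2J(u)$. For continuous $J$, membership in $\mathcal F_\kappa$ is equivalent to $\|h\|^2\le J[u,h]\le\kappa\|h\|^2$.

We assume that $X$ has a scalar product $(.,.)$ whose norm satisfies
$$\|x\|\le|x|\le D\|x\|, \tag{2}$$
and use the same symbols in $B$. This is no restriction. Indeed, $J\in\mathcal F_\kappa$ has a Hessian at some point of each finite-dimensional subspace, and a compactness argument gives (2) with $D=\sqrt\kappa$. Thus, for the least $D$, the class is nonempty exactly when $\kappa\ge D^2$.

A method knows $X$, $U$ and $\kappa$, and works in steps. At each step it chooses finitely many points of $B$, using a random seed and the previous answers. For fixed $J$ these points are measurable in the seed. At each point $u$ an oracle returns $J(u)$, $J'(u)$ and possibly further information. We require only that the oracle be *local*: functionals which coincide near $u$ produce the same answer. Denote by $N(\kappa,\delta)$ the least number of steps after which some method, for every $J\in\mathcal F_\kappa$, gives $\bar u\in U$ such that
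$$J(\bar u)-\hat J\le\delta\,(J(0)-\hat J)$$
with probability at least $1/2$.

All martingales are taken on finite probability spaces and start from zero. Let $C_n$ be the least number such that
$$\sum_{l=1}^n\mathbf E\|d_l\|^2\le C_n^2\,\mathbf E\Big\|\sum_{l=1}^nd_l\Big\|^2$$
for all $X$-valued martingale differences. By Fubini's theorem the same inequality holds in $B$. We have
$$1=C_1\le C_2\le\dots\le D,\qquad C_{bn}\le2\sqrt b\,C_n .$$
For the last inequality, divide the differences into $b$ segments and note that the sum of a segment has at most twice the $L_2$-norm of the whole sum. Define
$$n(\kappa)=\min\{n:\ n\ge C_n\sqrt\kappa\},$$
so that $\sqrt\kappa\le n(\kappa)\le1+\min(D\sqrt\kappa,4\kappa)$. Finally, let $\gamma$ be the UMD constant of $X$, that is, the least number with $\mathbf E\|\sum\sigma_ld_l\|^2\le\gamma^2\,\mathbf E\|\sum d_l\|^2$ whenever $|\sigma_l|\le1$.

**Theorem 1.** *There are absolute constants $c,K$ such that the following holds for every $X$ satisfying* (2), *every local oracle, $\kappa\ge KD^2$, $0<\delta\le c$ and $n=n(\kappa)$.*

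(a) *$N(\kappa,\delta)\le Kn\ln(1/\delta)$. This is achieved by a deterministic method using one gradient per step.*

(b) *If $n\ge KD^2\ln^2(3D)$, in particular if $\kappa\ge K^2D^4\ln^4(3D)$, then $N(\kappa,\delta)\ge cn\ln(1/\delta)$.*

(c) *Without the condition in* (b), *$N(\kappa,\delta)\ge cn\ln(1/\delta)/(\gamma\ln\kappa)$.*

Observe that $n(\kappa)/\sqrt\kappa$ tends to the martingale cotype 2 constant $C_\infty=\sup C_n$. Hence, for each $X$ and all sufficiently large $\kappa$, the best ratio $q$ satisfies $1-q\asymp1/(C_\infty\sqrt\kappa)$ with absolute constants.

Proof of (a). Put $\ell=700n$. Let $g_1,\dots,g_\ell$ be $B^*$-valued martingale differences. Pairing their sum with a norming function $f$, and expanding $f-\mathbf Ef$ in martingale differences, we get $\mathbf E\|\sum g_i\|^2\le4C_\ell^2\sum\mathbf E\|g_i\|^2$. For $0\le t\le\ell$ and $\xi\in B^*$ set
$$\Psi_t(\xi)=\sup\mathbf E\Big\{\Big\|\xi+\sum_{i=1}^tg_i\Big\|^2-8C_\ell^2\sum_{i=1}^t\|g_i\|^2\Big\},$$
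the supremum being over all martingale differences. Then $\|\xi\|^2\le\Psi_t(\xi)\le2\|\xi\|^2$.

The least concave majorant of $g\mapsto\Psi_{t-1}(\xi+g)-8C_\ell^2\|g\|^2$ is bounded on bounded sets, and its value at zero is at most $\Psi_t(\xi)$. Since $B$ is reflexive, it has a supergradient $z\in B$ at zero. Thus
$$\Psi_{t-1}(\xi+g)\le\Psi_t(\xi)+\langle g,z\rangle+8C_\ell^2\|g\|^2\quad\text{for all }g.$$
Consequently, for an arbitrary sequence $g_i\in B^*$ there are $z_i$, depending on $g_1,\dots,g_{i-1}$ only, such that
$$\Big\|\sum_{i=1}^\ell g_i\Big\|^2\le\sum_{i=1}^\ell\big(\langle g_i,z_i\rangle+8C_\ell^2\|g_i\|^2\big). \tag{3}$$

Let $u_0\in U$, $A_i=i(i+1)/2$ and $\alpha=1/(64C_\ell^2\kappa)$. At the $i$-th step put $x_i=(A_{i-1}u_{i-1}+i(u_0-\alpha z_i))/A_i$, and find $u_i$ from a small problem of the kind used in [1]:
$$\langle J'(x_i),u-x_i\rangle+\kappa\|u-x_i\|^2\to\min,\quad u\in U.$$
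The optimality condition gives $g\in B^*$ with $\|g\|=2\kappa\|x_i-u_i\|$, $\langle g,x_i-u_i\rangle=2\kappa\|x_i-u_i\|^2$ and $\langle J'(x_i)-g,u-u_i\rangle\ge0$ on $U$. By (1),
$$J(u_i)-J(u)\le\langle g,x_i-u\rangle-\|g\|^2/(4\kappa),\quad u\in U.$$
Set $g_i=ig$. Adding this inequality for $u=u_{i-1}$ and $u=\hat u$, with weights $A_{i-1}$ and $i$, we obtain
$$A_i(J(u_i)-\hat J)-A_{i-1}(J(u_{i-1})-\hat J)\le\langle g_i,u_0-\hat u\rangle-\alpha\big(\langle g_i,z_i\rangle+8C_\ell^2\|g_i\|^2\big).$$
Summation and (3) yield $A_\ell(J(u_\ell)-\hat J)\le\|u_0-\hat u\|^2/(4\alpha)$. Since $\|u_0-\hat u\|^2\le2(J(u_0)-\hat J)$, the error has been multiplied by at most $64C_\ell^2\kappa/\ell^2\le256/700<1/e$. It remains to start from zero and repeat the procedure $\lceil\ln(1/\delta)\rceil$ times. ∎

**3.** The lower estimates follow from the next theorem, which turns a martingale into a difficult functional.

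**Theorem 2.** *Let $X$ satisfy* (2). *Suppose that the martingale differences $d_1,\dots,d_m$ and the numbers $C>0$, $\theta_l\ge0$ satisfy*
$$\sum\mathbf E\|d_l\|^2=1,\qquad\mathbf E\Big\|\sum d_l\Big\|^2\le C^{-2},\qquad\mathbf E\Big\|\sum\sigma_ld_l\Big\|^2\le\sum\theta_l\sigma_l^2\quad(\sigma\in\mathbb R^m).$$
*Put $\Theta=\sum\theta_l$. If $\delta\le4^{-60}$ and*
$$\kappa\ge K_0\max\{D^2,\ m^2/C^2,\ \Theta m\ln^2(3m)\}, \tag{4}$$
*then $N(\kappa,\delta)\ge c_0C\sqrt\kappa\,\ln(1/\delta)$.*

Proof of Theorem 1(b), (c). By the minimality of $n$ we have $C_n\sqrt\kappa\ge n/2$. Take an integer $b\ge256K_0$, put $m=\lceil n/b\rceil$, and choose normalized differences with $C\ge C_m/2$. Then $C^2\kappa\ge n^2/(64b)$.

If $m=1$, take $C=\Theta=1$, and (4) follows from $\kappa\ge KD^2$. Otherwise $m\le2n/b$, whence
$$C^2\kappa\ge nm/128\ge bm^2/256\ge K_0m^2 .$$
One may take $\theta_l=\mathbf E|d_l|^2$, which gives $\Theta\le D^2/C^2$, or $\theta_l=\gamma^2/C^2$, which gives $\Theta=\gamma^2m/C^2$. Therefore (4) holds if
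$$n\ge128K_0D^2\ln^2(3n)\quad\text{or}\quad b\ge256K_0\gamma^2\ln^2(3n).$$
For large $K$ the condition in (b) implies the first alternative, and we take $b=\lceil256K_0\rceil$. The least $b$ satisfying the second alternative gives (c). ∎

We now prepare the proof of Theorem 2. Put $k=\lceil K_1\sqrt m\ln(3m)\rceil$ and $M=\lceil m/k\rceil$, with $K_1$ so large that
$$60M\ln^2k\le k,\qquad60\ln^3k\le\sqrt k. \tag{5}$$
Then $m\le kM\le K_2m$. Let $R$ be a positive multiple of $24M$ and $P$ a positive multiple of $R$, both to be chosen later. Divide the indices $t=1,\dots,kP$ into consecutive *blocks* $I_1,\dots,I_P$ of length $k$. Divide the blocks into consecutive *groups* of $M$ blocks.

Identify $B$, isometrically for both norms, with the $\ell_2$-sum of copies $B_i$, $i\in\mathbb Z$, of $L_2([0,1]^{\mathbb Z};X)$. Denote the coordinates on $[0,1]^{\mathbb Z}$ by $\zeta_q$. Let $E_q$ act in each copy by integrating out the coordinates with numbers greater than $q$. It is an orthogonal projection, and $E_qu\to u$ as $q\to\infty$.

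Realize $d_l$ as a step function on $[0,1]^l$ with zero mean in its last variable. Take a pointwise norming functional of $d_l$ with norm $\|d_l\|$, and subtract its mean in that variable. The resulting $X^*$-valued function $d_l^*$ satisfies
$$\mathbf E\langle d_l^*,d_l\rangle=\mathbf E\|d_l\|^2,\qquad\mathbf E\|d_l^*\|^2\le4\,\mathbf E\|d_l\|^2 .$$

The parameter hidden from the method is a sequence $p$ of integers $0<p_1<\dots<p_{kP}$. Put $p_t=t$ for $t\le0$. Let $v_t\in B$ have the component
$$d_l(\zeta_{p_{t-l+1}},\dots,\zeta_{p_t})\quad\text{in }B_{t-l},\quad l=1,\dots,m,$$
and zero components elsewhere. Define $a_t\in B^*$ in the same way from the $d_l^*$. These elements depend on $p_1,\dots,p_t$ only. We have $\|v_t\|=1$ and $\|a_t\|\le2$, and $|v_t|$ does not depend on $p$. Moreover,
$$E_qv_t=v_t,\ \ a_tE_q=a_t\ \text{ if }p_t\le q;\qquad E_qv_t=0,\ \ a_tE_q=0\ \text{ if }p_t>q. \tag{6}$$
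Hence $(v_t,v_{t'})=\langle a_t,v_{t'}\rangle=0$ for $t\ne t'$, while $\langle a_t,v_t\rangle=1$.

**Lemma 1.** *For all $h\in B$ and all real $\sigma_t,s_j$,*
$$\sum_{\text{groups}}\ \max_{t\text{ in the group}}\langle a_t,h\rangle^2\le8\|h\|^2,\qquad\Big\|\sum\sigma_tv_t\Big\|^2\le\Theta\sum\sigma_t^2,$$
$$\Big\|\sum_{j=1}^Ps_j\sum_{t\in I_j}v_t\Big\|^2\le\frac{20k}{C^2}\,\Sigma,\quad\text{where }\ \Sigma=\sum_{j=1}^Ps_j^2+M^2\sum_{j=2}^P(s_{j-1}-s_j)^2 .$$

Proof. The copy $B_i$ is used only by the indices $i+1,\dots,i+m$, which meet at most two groups. This gives the first estimate.

Extend $\sigma$ by zero. The component of $\sum\sigma_tv_t$ in $B_i$ has the distribution of $\sum_l\sigma_{i+l}d_l$, which gives the second estimate.

The partial sums of the $d_l$ have $L_2$-norm at most $1/C$. By Abel's transformation the norm of the above component is at most
$$C^{-1}\Big(|\sigma_{i+m}|+\sum_{l<m}|\sigma_{i+l}-\sigma_{i+l+1}|\Big).$$
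Let $\sigma_t=s_j$ on $I_j$. The last sum contains at most $M$ jumps between blocks, and possibly the end jumps $|s_1|$ and $|s_P|$. Each jump occurs for at most $kM$ values of $i$. Squaring and summing over $i$, we get the bound $4kC^{-2}(\Sigma+Ms_1^2+Ms_P^2)$. Comparison of $s_1$ with $s_1,\dots,s_M$ gives $Ms_1^2\le2\Sigma$, and the same holds for $s_P$. ∎

We also need a maximum smoothed in two ways. The first smoothing discloses the coordinates one at a time. The second discloses all of them, but changes the value less.

**Lemma 2.** *There is a continuous convex function $G(z,\alpha,\eta)$ of $z\in\mathbb R^k$, $\alpha>0$, $\eta\ge0$ with the following properties.*

(i) $\max z_i-2k\alpha\le G\le\max z_i+\eta\ln k$.

(ii) *$G$ is nonincreasing in $\alpha$ and nondecreasing in $\eta$. It is Lipschitz with constant $\ln k$ in $\eta$, and with constant $1$ in $z$ for the norm $\|.\|_\infty$.*

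(iii) *Its second difference in $z$ with increment $h$ is at most $5\|h\|_\infty^2/(\alpha+\eta)$.*

(iv) *On the set where $z_l\le z_i+\alpha$ for all $l>i$, the value $G(z,\alpha,0)$ is a function of $z_1,\dots,z_i$ and $\alpha$.*

Proof. Let $\phi(x)=0$ for $x\le1$ and $\phi(x)=x-2+e^{1-x}$ for $x\ge1$. Then $0\le\phi'\le1$, and $0\le\phi''\le1-\phi'$ for $x\neq1$. Define
$$S_k=z_k,\qquad S_i=z_i+\alpha\,\phi\big((S_{i+1}-z_i)/\alpha\big).$$
By induction, $S_i$ is convex in $(z,\alpha)$ and nonincreasing in $\alpha$, and its gradient in $z$ is a probability vector. Furthermore,
$$\max(z_i,S_{i+1}-2\alpha)\le S_i\le\max(z_i,S_{i+1}),$$
and $S_i=z_i$ under the condition of (iv). Along a line with direction $h$ the derivative of $S_i$ is Lipschitz, and almost everywhere
$$S_i''\le4\phi''\|h\|_\infty^2/\alpha+\phi'S_{i+1}''.$$
Induction gives $S_1''\le4\|h\|_\infty^2/\alpha$.

Let $H(x,\eta)=\eta\ln\sum e^{x_i/\eta}$, with $H(x,0)=\max x_i$. This function is convex, its derivative in $\eta$ lies in $[0,\ln k]$, and its second difference in $x$ is at most $\|h\|^2_\infty/\eta$. Put
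$$G(z,\alpha,\eta)=\inf_x\{S_1(z-x,\alpha)+H(x,\eta)\}.$$
Since $S_1(z,\alpha)\le S_1(z-x,\alpha)+\max x_i$, we have $S_1\le G\le S_1+\eta\ln k$. This proves (i) and (iv). Convexity and (ii) pass to the infimum, and together they imply continuity. An infimal convolution inherits the upper bound for the second difference of each of its terms. Since $\min(4/\alpha,1/\eta)\le5/(\alpha+\eta)$, we get (iii). ∎

**4.** Set
$$\omega=\frac1{60k\ln k},\qquad\mu_0=\frac k{D^2},\qquad\lambda=\frac{2^{-P-4}}{(k+24)R^2}.$$
Let $W$ be the cone of auxiliary variables $w=(s,y,\beta,\tau)$ such that
$$s_0\ge s_1\ge\dots\ge s_P\ge0,\qquad0\le y_t\le s_{j-1}\ \ (t\in I_j),\qquad\beta_j\ge0,\quad\tau_j\ge0,$$
and $\tau_j$ is constant within each group. Let $\nu_j\in\{1,\dots,M\}$ be the number of blocks from $I_j$ to the end of its group, including $I_j$. Denote
$$\Delta_j=s_{j-1}-s_j,\qquad b_j=\beta_j+\tau_j+\lambda,\qquad\alpha_j=\frac{b_j}{2k},$$
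$$\rho_j=\Big(\alpha_j^2+\omega\sum_{j<l<j+\nu_j}\beta_l^2\Big)^{1/2},\qquad\eta_j=\rho_j-\alpha_j,$$
$$z^j=(s_{j-1}-\langle a_t,u\rangle)_{t\in I_j},\qquad r_j=\big(G(z^j,\alpha_j,\eta_j)-b_j\big)_+ .$$
Introduce the quadratic form
$$Q(u,w)=\mu_0\Big|u-\sum y_tv_t\Big|^2+\sum_{j=1}^P\Big\{\frac1k\sum_{t\in I_j}(y_t-s_j)^2+\Delta_j^2+\frac{s_j^2}{R^2}\Big\}$$
and the function
$$F=Q+\frac{(1-s_0)^2}R+\lambda\sum y_t+\sum_{j=1}^P\big\{(\Delta_j-12\beta_j)^2+(\Delta_j-12\nu_j\tau_j)^2+24\lambda s_j+288r_j^2\big\}.$$
Our functional is
$$J(u)=\min_{w\in W}F(u,w).$$
Each $\eta_j$ is convex in $w$, so $F-Q$ is jointly convex by Lemma 2. Also, $F$ is nonnegative, continuous and coercive in $w$. Hence the minimum is attained, and $J$ is convex and bounded on bounded sets, therefore continuous.

The form $Q$ supplies the strong convexity. The terms containing $\beta,\tau,r$ keep $s_j$ at zero while some direction of $I_j$ is unknown. The parameters $\eta_j$ prevent many blocks of one group from having large curvature simultaneously. We begin with this last property.

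**Lemma 3.** *Let $w$ minimize $F(u,.)$. Then $r_j\le\beta_j$ for all $j$, and $\sum r_j/\rho_j\le29k$ within each group.*

Proof. Number the blocks of one group by $1,\dots,M$, and let $\tau$ be their common $\tau_j$. An increase of $b_j$ increases $\alpha_j$ and does not increase $\eta_j$, so it does not increase $G(z^j,\alpha_j,\eta_j)$. Increasing $\tau$ cannot decrease $F$. Since $\Delta_j\ge0$, this gives $288\tau\sum\nu_j^2\ge576\sum r_j$, whence
$$\sum r_j\le M^3\tau/2. \tag{7}$$
Increasing $\beta_l$ also changes $\eta_j$ for $j<l$, at the rate $\omega\beta_l/\rho_j$. In the same way, by Lemma 2(ii),
$$r_l\le\beta_l\Big(\frac12+\omega\ln k\sum_{j<l}\frac{r_j}{\rho_j}\Big). \tag{8}$$
Because $29k\,\omega\ln k<1/2$, the lemma follows by induction from (8) and the following assertion: if $r_j\le\beta_j$ for $j\le i$, then $\sum_{j\le i}r_j/\rho_j\le29k$.

To prove it, put
$$A_j=\frac{(\tau+\lambda)^2}{4k^2\omega}+\sum_{j<l\le i}r_l^2,\qquad x_j=\frac{r_j^2}{A_j}.$$
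Then $r_j/\rho_j\le\min(2k,\sqrt{x_j/\omega})$. By (7),
$$\prod_{j\le i}(1+x_j)=A_0/A_i\le1+k^2\omega M^6\le k^7 .$$
For every $x\ge0$,
$$\min\big(2k,\sqrt{x/\omega}\big)\le\frac{4k}{\ln k}\ln(1+x)+60\ln^2k .$$
This is clear for $x\ge\sqrt k$, and for $1\le x\le\sqrt k$ it follows from the second inequality in (5). For $x\le1$ use $\sqrt{x/\omega}\le kx/\ln k+60\ln^2k$ and $x\le2\ln(1+x)$. Summation gives the bound $28k+60M\ln^2k\le29k$. ∎

**Lemma 4.** *With $\mu=(D^2/k+k\Theta+20kR^2/C^2)^{-1}$ we have*
$$\mu\|h\|^2\le J[u,h]\le K_3k\|h\|^2 .$$

Proof. Use a minimizer $w$ for $u$ also at the points $u\pm h$. We have $(x+\xi)_+^2\le x_+^2+2x_+\xi+\xi^2$. Together with Lemma 2(ii), (iii) this gives
$$J[u,h]\le2\mu_0|h|^2+288\sum_j\Big(\frac{10r_j}{\rho_j}+2\Big)\max_{t\in I_j}\langle a_t,h\rangle^2 .$$
The upper estimate now follows from Lemmas 1 and 3 and from $M\le k$.

Let $w_\pm$ be minimizers for $u\pm h$. Use their midpoint at $u$, and put $\dot w=(w_+-w_-)/2$. The convexity of $F-Q$ yields $J[u,h]\ge2Q(h,\dot w)$. Write
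$$h=\Big(h-\sum\dot y_tv_t\Big)+\sum_j\sum_{t\in I_j}(\dot y_t-\dot s_j)v_t+\sum_j\dot s_j\sum_{t\in I_j}v_t .$$
Estimate the first term by (2) and the other two by Lemma 1, using $M\le R$. Cauchy's inequality then gives $\mu\|h\|^2\le Q(h,\dot w)$. ∎

For $1\le t\le kP$ define the open set
$$O_t=\Big\{u:\ |\langle a_{t'},u\rangle|<\frac\lambda{4k},\ \ |(v_{t'},u)|<\frac\lambda{2\mu_0}\ \text{ for all }t'\ge t\Big\}.$$

**Lemma 5.** *Let $t\in I_i$ and $u\in O_t$. Then $F(u,.)$ has a minimizer with $s_j=0$ for $j\ge i$. On $O_t$ the difference $J(u)-\mu_0|u|^2$ is a function, independent of $p$, of the numbers $\langle a_{t'},u\rangle$ and $(v_{t'},u)$ with $t'\le t$.*

Proof. Let $W_t$ be the face of $W$ on which the following variables vanish: $s_j$ for $j\ge i$, $y_{t'}$ for $t'\ge t$, $\beta_j$ for $j>i$, and $\tau_j$ in the groups after that of $I_i$. On $W_t$ we have $\eta_j=0$ for $j\ge i$. By Lemma 2(i) we also have $r_j=0$ there for $j>i$.

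Take a minimizer $w$, and obtain $w'\in W_t$ by replacing the listed variables with zero. Lemmas 2(i) and 3 give, at $w$,
$$s_{i-1}-\lambda-b_i\le G(z^i,\alpha_i,\eta_i)\le b_i+\beta_i,\quad\text{hence}\quad s_{i-1}\le3b_i. \tag{9}$$

We estimate $F(u,w)-F(u,w')$ from below, term by term. No $r_j$ increases when we pass to $w'$, since for $j\le i$ only $\eta_j$ changes, and it does not increase. By orthogonality, the first term of $Q$ together with $\lambda\sum y_{t'}$ contributes
$$\sum_{t'\ge t}y_{t'}\big(\mu_0y_{t'}|v_{t'}|^2-2\mu_0(v_{t'},u)+\lambda\big)\ge0 .$$
The terms $k^{-1}\sum_{I_i}(y_{t'}-s_i)^2$ and $\Delta_i^2$ each contribute at least $-2s_{i-1}s_i$. For the former we use the constraint $y_{t'}\le s_{i-1}$. The term $(\Delta_i-12\beta_i)^2$ contributes at least $(24\beta_i-2s_{i-1})s_i$, and the term $24\lambda s_i$ contributes its whole value.

Linearizing at $w'$ the terms $(\Delta_j-12\nu_j\tau_i)^2$, $i\le j<i+\nu_i$, we see that they contribute at least
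$$-2s_{i-1}s_i+24\tau_i\Big(\nu_is_i-\sum_{i<j<i+\nu_i}\nu_j\Delta_j\Big)\ge(24\tau_i-2s_{i-1})s_i .$$
Here we used $\nu_j\le\nu_i-1$ and $\sum_{j>i}\Delta_j\le s_i$. Every remaining term is unchanged or vanishes at $w'$. Thus, by (9),
$$F(u,w)-F(u,w')\ge(24b_i-8s_{i-1})s_i\ge0 .$$

So $J(u)$ is the minimum over $W_t$. On this face the first term of $Q$ involves only the $v_{t'}$ with $t'<t$. Also $\eta_i=0$, and $z^i_{t'}\le z^i_t+\lambda/(2k)\le z_t^i+\alpha_i$ for $t'>t$ in $I_i$. By Lemma 2(iv), $r_i$ involves only the $a_{t'}$ with $t'\le t$. This proves the second assertion. ∎

**Lemma 6.** *Let $\hat J=\min_BJ$. If $t\in I_i$, $i+R\le P$ and $u\in O_t$, then*
$$J(u)-\hat J\ge4^{-29-24i/R}/R,\qquad\text{while}\quad J(0)-\hat J\le1/R .$$

Proof. The second inequality follows from $F\ge0$ and $F(0,0)=1/R$.

Let $(\hat u,\hat w)$ minimize $F$ on $B\times W$. Let $j_0\ge0$ be a multiple of $M$ for which $\sigma=\hat s_{j_0}\ge2^{-P-4}$. Keep $s_0$ and the variables of the first $j_0$ blocks, and for $j>j_0$ put
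$$s_j=\sigma\big(1-(j-j_0)/R\big)_+,\qquad y_{t'}=s_{j-1}\ \ (t'\in I_j),\qquad\beta_j=\tau_j=0 .$$
Replace $\hat u$ by $\sum y_{t'}v_{t'}+E_q(\hat u-\sum\hat y_{t'}v_{t'})$, where $q=p_{kj_0}$. The first term of $Q$ does not increase. By (6), the terms with $j\le j_0$ are unchanged, while $z^j=0$ and $r_j=0$ for $j>j_0$. The terms with $j>j_0$ now add up to at most
$$5\sigma^2/R+\lambda(k+24)R\sigma\le6\sigma^2/R .$$
By optimality $\sum_{j>j_0}\hat\Delta_j^2\le6\sigma^2/R$. Cauchy's inequality gives $\hat s_{j_0+R/24}\ge\sigma/2$, provided that $j_0+R/24\le P$.

Now take the same profile with $j_0=0$ and $s_0=\sigma=1/7$, together with the point $\sum y_{t'}v_{t'}$. It shows that $\hat J\le6/(7R)$. Hence $(1-\hat s_0)^2\le6/7$ and $\hat s_0\ge1/16$. Induction and monotonicity yield $\hat s_j\ge2^{-5-24j/R}$ for $j\le P$.

Finally, let $w'$ be the minimizer from Lemma 5. Since $F-Q$ is convex and $(\hat u,\hat w)$ is optimal,
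$$J(u)-\hat J\ge Q(u-\hat u,w'-\hat w)\ge\sum_{j\ge i}\hat s_j^2/R^2\ge\hat s_{i+R}^2/R .\qquad∎$$

Proof of Theorem 2. Let $R$ be the largest multiple of $24M$ with $40K_3k^2R^2\le C^2\kappa$. If $K_0$ is large, then (4) and $kM\le K_2m$ imply $R>0$ and $K_3(D^2+k^2\Theta)\le\kappa/2$. Therefore
$$K_3k/\mu\le\kappa,\qquad kR\ge C\sqrt{\kappa/(160K_3)}. \tag{10}$$
By Lemma 4, $J(\varrho u)/(\mu\varrho^2)$ belongs to $\mathcal F_\kappa$ for every $\varrho>0$. Since $\|\hat u\|^2\le2/(\mu R)$, a sufficiently large $\varrho$, independent of $p$, puts its minimizer in $U$. This fixed scaling preserves relative errors, and we omit it.

Consider a method with $N$ steps, and choose $P\ge N+1+R$. Regard the output as the point of step $N+1$. We select $p_1,\dots,p_{N+1}$ successively, together with decreasing events $\mathcal E_t$ in the space of seeds, $\mathcal E_0$ being the whole space. We maintain the following property: on $\mathcal E_{t-1}$ the points of step $t$ are the same for all continuations of $p_1,\dots,p_{t-1}$. For $t=1$ this is evident.

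For each seed, these finitely many points satisfy $\|u-E_qu\|\to0$. Hence there is a nonrandom $q\ge p_{t-1}$ such that they all satisfy
$$(2+D^2)\|u-E_qu\|<\min\{\lambda/(4k),\ \lambda/(2\mu_0)\}$$
on an event $\mathcal E_t\subset\mathcal E_{t-1}$ with $\mathbf P(\mathcal E_{t-1}\setminus\mathcal E_t)\le2^{-t-2}$. Put $p_t=q+1$. By (6), on $\mathcal E_t$ these points lie in $O_t$ for every continuation of $p_1,\dots,p_t$. By Lemma 5, the functionals given by any two continuations coincide near them. The oracle therefore gives the same answers, and the property holds for the next step.

Complete $p$ arbitrarily. For the resulting fixed functional, the output lies in $O_{N+1}$ with probability at least $3/4$. The index $N+1$ belongs to a block $I_i$ with $i\le N/k+1$. If the method has accuracy $\delta$, Lemma 6 therefore gives
$$\delta\ge4^{-30-24N/(kR)}.$$
For $\delta\le4^{-60}$ this implies $N\ge kR\ln(1/\delta)/67$, and (10) completes the proof. ∎

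Remark. Theorem 2 remains true for infinitely differentiable functionals. Let $Z_t$ be spanned by $v_t$ and the Riesz representative of $a_t$. These spaces are mutually orthogonal by (6), and $J(u)-\mu_0|u|^2$ depends only on the projection of $u$ onto their sum. Average $J(u+\sum h_t)$ over independent $h_t\in Z_t$ with smooth radial densities supported near zero. The result is smooth, satisfies Lemma 4, and is uniformly as close to $J$ as we wish. On the set $O_t$ with both bounds halved it depends on $p_1,\dots,p_t$ only, so the preceding proof applies.

**5.** Consider the scalar fast system
$$\varepsilon\dot z=-z+u(t),\quad z(0)=0,\quad t\in[0,1],\quad0<\varepsilon\le1 .$$
In [1] this example shows that the map from controls in $L_2$ to fast states may have norm of order $\varepsilon^{-1/2}$. One can make the map uniformly bounded by including the state in the norm of the control. If only $z(1)$ is included, one obtains the Hilbert norm $(\|u\|_{L_2}^2+z(1)^2)^{1/2}$, for which $n(\kappa)=\lceil\sqrt\kappa\,\rceil$. The situation changes when the whole trajectory is included. Let $X_\varepsilon$ be $L_2[0,1]$ with the norm
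$$\|u\|=\max\{\|u\|_{L_2},\ \max_t|z(t)|\}.$$
The elements of $B=L_2([0,1];X_\varepsilon)$ are then controls depending on an additional parameter.

**Theorem 3.** *Let $X=X_\varepsilon$, $\kappa\ge K_4\varepsilon^{-1}\ln^2(3/\varepsilon)$ and $0<\delta\le c$. Then, for every local oracle and with absolute constants,*
$$N(\kappa,\delta)\asymp\sqrt{\kappa/\varepsilon}\;\ln(1/\delta).$$

Proof. Cauchy's inequality gives (2) with $|u|=\varepsilon^{-1/2}\|u\|_{L_2}$ and $D=\varepsilon^{-1/2}$. The upper estimate follows from Theorem 1(a).

Let $m=\lfloor1/\varepsilon\rfloor$, and let $\chi_l$ be the indicator of $[(l-1)\varepsilon,l\varepsilon)$, $l\le m$. Then
$$\|\chi_l\|\ge1-1/e,\qquad\Big\|\sum\sigma_l\chi_l\Big\|\le\max|\sigma_l| .$$
Put $C^2=\sum\|\chi_l\|^2\ge m/4$ and $d_l=\pm\chi_l/C$, with independent symmetric signs. Theorem 2 applies with $\theta_l=C^{-2}$, so that $\Theta\le4$. ∎

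For the least $\kappa$ allowed in Theorem 3, the number of steps is of order $(\kappa/\ln\kappa)\ln(1/\delta)$. In this case no method, even one using derivatives of all orders, improves on the estimate of [1] by more than a logarithmic factor.

By the Remark, the difficult functionals may be taken smooth, and then $J''(u)\le\kappa J''(u')$ for all $u,u'$. This implies the stability of the Hessian under which Newton's method is analysed in [14]. For such functionals Nesterov's method in the metric $J''(0)$ needs $O(\kappa\ln(1/\delta))$ steps, cf. [15]. Theorem 3 shows that this is optimal up to the factor $\ln\kappa$.

**6.** We conclude that, for large condition numbers, the best geometric rate on $L_2([0,1];X)$ is determined by the martingale cotype of $X$. Gradients suffice to attain it, and no other local information improves its order.

Our estimates count evaluations of the functional only, and the functions $\Psi_t$ may be hard to compute. The difficult functionals belong to the abstract setting of [1], and we do not claim that they have the integral form used in its control problem. Finally, for $\kappa$ between $KD^2$ and the threshold of Theorem 1(b), our general estimates differ by the factor $\gamma\ln\kappa$. We do not know whether $n(\kappa)\ln(1/\delta)$ is the exact order in that range for every $X$.
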